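# Exact Averaging over Directed Graphs using Short Cycle Gossip Steps

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Decentralized training relies on the ability of nodes to agree on the mean of their local values. Gossip methods do this by repeated local mixing, and they usually reach the mean only in the limit. For directed networks, Islamov [2022] proposes SDiPGD, which mixes along one directed cycle at a time. It is analyzed under a stepsize restriction which says that every node keeps at least half of its own value.

We ask whether these steps can produce the exact mean in finite time. Let $\mathbf P_c$ be the permutation matrix that moves values one position along a cycle $c$. We look for cycles $c_k$ and stepsizes $t_k$ such that

$$\mathbf T_{c_N}(t_N)\cdots \mathbf T_{c_1}(t_1)=\frac1n\mathbb 1\mathbb 1^\top,\qquad \mathbf T_c(t):=(1-t)\mathbf I+t\mathbf P_c,\quad 0\le t\le \tfrac12. \tag{1}$$

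If (1) has a solution, we say that the graph *terminates*. We solve the problem completely for two classes of networks.

- A connected undirected graph on $n\ge3$ nodes terminates unless it is a path, a star, or a ring with $n\ge5$. When it terminates, $\mathcal O(n^5\log n)$ pairwise steps suffice.
- A strongly 2-connected directed graph terminates if and only if it has an even cycle, has an odd cycle or two disjoint cycles, and is not an undirected ring with $n\ge5$. In particular, every strongly 3-connected directed graph terminates.

## 2 Literature overview

Finite sequences of mixing matrices that average exactly are used inside gradient tracking methods [Nguyen et al., 2023]. On connected undirected graphs such sequences exist if the weights are free enough. Ko and Gao [2009] use column-stochastic updates to give one node the mean, remove that node, and repeat. We borrow this order of elimination in Section 4. Hendrickx et al. [2015] use $n(n-1)/2$ row-stochastic matrices with positive diagonals. On the complete graph, Janzer et al. [2022] show that the optimal number of symmetric pairwise steps with $t\in[0,1]$ is $\frac12n\log_2n+\mathcal O(n)$. None of these models imposes the restriction $t\le1/2$.

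At the other extreme, Shi et al. [2016] fix $t=1/2$ and prove that pairwise gossip on the complete graph can terminate exactly when $n$ is a power of two. Pairwise steps with $t\le1/2$ are the moves of the water transport problem [Häggström and Hirscher, 2019, Vilkas, 2025]. The objective there is to maximize the value at a single node.

For directed graphs the closest work is [Hendrickx et al., 2015]. It shows that positive diagonals force strong connectivity and an even cycle, and that a directed ring on at least three nodes never suffices. It also gives a successful example on four nodes that has no bidirectional spanning tree. Its matrices may have small diagonal entries and need not preserve the mean. A step in (1) is much more constrained: it is doubly stochastic, has diagonal at least $1/2$, and has one free parameter.

Our main tool is an invariant cone in an exterior power. Such cones are known as obstructions to controllability of bilinear systems [do Rocio et al., 2006, Castelani et al., 2021]. Here we extract a cone from a product of minimal rank, and then use the graph to build products that cannot preserve it.

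## 3 Matrix reformulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a strongly connected directed graph on $n$ nodes, without loops or parallel edges. Cycles are simple and directed, and may have length two. An undirected edge is a pair of opposite edges, and a step on it is called *pairwise*. "Disjoint" always means node-disjoint.

Let $\mathcal T$ be the set of finite products of steps from (1). Its closure $\overline{\mathcal T}$ is a semigroup of doubly stochastic matrices. All of them preserve $V:=\mathbb 1^\perp$. We define

$$s^*:=1+\max_{\mathbf X\in\mathcal T}\dim\mathrm{Ker}(\mathbf X).$$

Then $\mathcal G$ terminates if and only if $s^*=n$.

A nonempty set $W\subseteq\mathcal V$ is *strong* if it induces a strongly connected graph. Let $\mathbf E_W$ replace the entries on $W$ by their mean and keep the other entries. For strong $W$ we have $\mathbf E_W\in\overline{\mathcal T}$. Indeed, a product of $\mathbf T_c(1/2)$ over all cycles in $W$ is irreducible on $W$ and has a positive diagonal, so its powers converge to $\mathbf E_W$.

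### 3.1 Admissible stepsizes

A balanced gossip matrix supported on $c$ is a multiple of $\mathbf A_c:=\mathbf I-\mathbf P_c$. Since $\|\mathbf A_cx\|^2=2x^\top\mathbf A_cx$, the co-coercivity constant of $\mathbf A_c$ equals $2$. Thus the stepsize rule in Theorem 4.7 of [Islamov, 2022] becomes $t\le1/2$.

If $c$ has length $m$, then $\mathbf A_c$ has orthonormal Fourier eigenvectors $f_l$, supported on $c$, with eigenvalues

$$\alpha_l=1-e^{2\pi\mathrm i l/m},\qquad -m/2<l\le m/2. \tag{2}$$

It vanishes on vectors supported outside $c$. Hence $\mathbf T_c(t)$ is singular exactly when $m$ is even and $t=1/2$. In that case its kernel is spanned by the alternating vector on $c$, and its image is the orthogonal complement of that vector.

### 3.2 Obstructions

**Theorem 3.1.** *Let $n\ge3$. The graph $\mathcal G$ does not terminate in any of the following cases:*

*(a) it has no even cycle;*

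*(b) all its cycles are even and any two of them share a node;*

*(c) it is an undirected path, or $n\ge5$ and it is a subgraph of the undirected ring on $n$ nodes.*

*Proof.* In case (a), which is due to Hendrickx et al. [2015], every step is invertible. Cases (b) and (c) follow from sign invariants; see Appendix A. □

## 4 Undirected case

For undirected graphs there are no other obstructions.

**Theorem 4.1.** *A connected undirected graph on $n\ge3$ nodes terminates if and only if it is not a path, a star, or a ring with $n\ge5$. If it terminates, then (1) has a solution consisting of $\mathcal O(n^5\log n)$ pairwise steps.*

*Proof.* If three nodes can each be deleted without disconnecting the graph, we can drive one of them across the mean and stop it there. We eliminate nodes in this way until at most five remain. The details are in Appendix E. □

Short steps have an unavoidable cost on graphs of large diameter.

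**Proposition 4.2.** *On an undirected graph of diameter $D$, every solution of (1) by pairwise steps has $N\ge D^3/6$.*

*Proof.* Let $f$ be the distance from one end of a diameter, shifted to have mean zero. Then $\|f\|^2\ge D^3/12$, and $f$ changes by at most $1$ along an edge. Start from $x=f$. If step $k$ uses the edge $\{i,j\}$, put $\delta_k=t_k|x_i-x_j|$. This step changes $f^\top x$ by at most $\delta_k$. It lowers $\|x\|^2$ by $2t_k(1-t_k)(x_i-x_j)^2\ge2\delta_k^2$. The final vector is zero, so

$$\|f\|^2\le\sum_k\delta_k\le\sqrt{N\|f\|^2/2}.$$

Thus $N\ge2\|f\|^2$. □

In particular, a path with a fork at one end terminates for $n\ge5$, but needs $\Omega(n^3)$ steps.

## 5 General problem

On a directed graph one step may change many nodes at once, so nodes cannot in general be eliminated one by one. We instead exclude the possible values of $s^*$.

### 5.1 A spectral certificate

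We order the eigenvalues of $\mathbf X\in\overline{\mathcal T}$, with multiplicity, so that $|\mu_1|\le\dots\le|\mu_n|$ and $\mu_n=1$.

**Definition 5.1.** *An integer $2\le s\le n-1$ is twisted if some $\mathbf X\in\overline{\mathcal T}$ satisfies one of two conditions:*

*(P1) $\mu_{s-1}=\overline{\mu_s}\notin\mathbb R$, and no other eigenvalue has this modulus;*

*(P2) $|\mu_{s-1}|<|\mu_s|$ and $\mu_s\mu_{s+1}\cdots\mu_n<0$.*

Nodes that $\mathbf X$ does not touch only add eigenvalues equal to $1$. Hence an integer that is twisted in a subgraph is twisted in $\mathcal G$.

**Theorem 5.2.** *If $\mathcal G$ is not a single directed cycle, then $s^*$ is not twisted.*

*Proof.* A product of minimal rank yields an invariant cone in $\wedge^{n-s^*}V$. Both (P1) and (P2) contradict the Perron–Frobenius theorem for this cone. See Appendix B. □

The certificate may be a limit of products, although the conclusion concerns finite products. We are therefore free to use the matrices $\mathbf E_W$.

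### 5.2 Certificates from the graph

**Lemma 5.3.** *Let $U$ be a set of $s+1$ nodes. If $U\setminus\{v\}$ is strong for three different nodes $v\in U$, then $s$ is twisted.*

*Proof.* On zero-sum vectors in $\mathbb R^U$, the matrix $\mathbf E_{U\setminus\{v\}}$ is the orthogonal projector onto $e_v-\mathbb 1_U/(s+1)$. Any two of these vectors have cosine $-1/s$. So the product of the three matrices has eigenvalues $1$, $-s^{-3}$, and $s-1$ zeros on $\mathbb R^U$. This is (P2). □

An *ear* of a strong set $W$ is a nonempty set $\{v_1,\dots,v_p\}$ outside $W$, together with edges $w\to v_1\to\dots\to v_p\to w'$, where $w,w'\in W$ may coincide. A path from $w'$ to $w$ inside $W$ completes the ear to a cycle. Adding an ear to a strong set gives a strong set. If $W\subsetneq W'$ are both strong, then $W$ has an ear inside $W'$.

**Lemma 5.4.** *Let a strong set $W$ of size $h$ have an ear of size $p$, and let $h<s<h+p$. Then $s$ is twisted in each of the following cases:*

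*(a) $h+p-s$ is odd;*

*(b) $h+p-s$ is even, and some cycle completing the ear misses a node of $W$.*

With two ears the parity conditions disappear.

**Lemma 5.5.** *Let a strong set of size $h$ have disjoint ears of sizes $a$ and $b$. Then every $s$ with $h+2\le s<h+a+b$ is twisted.*

Both lemmas are proved in Appendix C.

### 5.3 Termination on strongly 2-connected graphs

A graph is *strongly $k$-connected* if it has more than $k$ nodes and remains strongly connected after the deletion of any set of fewer than $k$ nodes.

**Theorem 5.6.** *A strongly 2-connected graph terminates if and only if*

1. *it has an even cycle;*
2. *it has an odd cycle or two disjoint cycles;*
3. *it is not an undirected ring with $n\ge5$.*

*Proof.* Necessity is Theorem 3.1. For sufficiency, the undirected rings with three and four nodes are handled in Section 6, so suppose that $\mathcal G$ is not an undirected ring.

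An even cycle gives $s^*\ge2$. If there is an odd cycle, then $2$ is twisted by Lemma 5.4(a) with $h=1$. Otherwise there are two disjoint even cycles, and half-steps on both give a kernel of dimension two. In either case $s^*\ge3$. In Appendix D we show that every $s$ with $3\le s\le n-1$ is twisted. By Theorem 5.2, $s^*=n$. □

These conditions can be tested in polynomial time [Robertson et al., 1999, McCuaig, 1993]. Moreover, exactly one strongly 2-connected graph has no even cycle, and it has seven nodes [McCuaig, 2000].

**Corollary 5.7.** *Every strongly 3-connected graph terminates. So does every graph with cycles of lengths $n$ and $n-1$, and in particular every strongly connected tournament with $n\ge4$.*

*Proof.* A strongly 3-connected graph has an even cycle [Thomassen, 1992]. Its out-degrees are at least three, which implies that it has two disjoint cycles [Thomassen, 1983] and is not a ring. So Theorem 5.6 applies.

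In the second case one of the two cycles is even, so $s^*\ge2$. For each $2\le s\le n-1$, one of $n-s$ and $n-1-s$ is positive and odd. Thus $s$ is twisted by Lemma 5.4(a) with $h=1$, and $s^*=n$. Strongly connected tournaments have cycles of all lengths from $3$ to $n$ [Moon, 1966]. □

## 6 Examples

The following schedules can be checked by hand. It is enough to follow vectors in $V$.

### 6.1 Undirected triangle and square

On the triangle, a half-step on $\{1,2\}$ leaves a multiple of $(1,1,-2)$. A step on $\{2,3\}$ with $t=1/3$ sends this vector to $(1,0,-1)$, and a half-step on $\{1,3\}$ finishes. On the square, take half-steps on $\{1,2\}$, $\{3,4\}$, $\{2,3\}$ and $\{4,1\}$.

### 6.2 A graph with no two-way link

Take the ring $1\to2\to3\to4\to1$ with the chord $3\to1$. A half-step on the ring maps $V$ onto the plane of vectors $(a,b,-a,-b)$. Next take triangle steps with $t=(3-\sqrt5)/2$ and $t=1/2$, followed by a half-step on the ring. They act as

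$$(-2-\sqrt5,\,1,\,2+\sqrt5,\,-1)\mapsto(-1,-1,3,-1)\mapsto(1,-1,1,-1)\mapsto0.$$

What remains is a line in the same plane. A ring step can rotate this plane by any angle in $[0,\pi/4]$, up to scaling. At most four ring steps therefore align the line with the first vector above, and the same three steps finish. The total is at most eleven steps.

## 7 Future work

Two questions remain open. First, we do not classify all strongly connected graphs. Theorem 5.2 and the lemmas apply to them, but a node meeting every ear of a strong set can leave values of $s$ undecided. Second, Theorem 5.6 gives no bound on the length of a schedule. Even for pairwise steps on undirected graphs, we only know that the worst case lies between $\Omega(n^3)$ and $\mathcal O(n^5\log n)$.

## A Proof of the obstructions

*Case (b).* Since $\mathcal G$ is strongly connected and all cycles are even, there are signs $\sigma_i=\pm1$ that differ across every edge. Put $\mathbf D=\mathrm{diag}(\sigma)$. We claim that for $\mathbf X\in\mathcal T$ the kernel is either zero or spanned by a vector $y$ such that $\mathbf Dy\ge0$ and the support of $y$ contains a cycle.

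The claim holds for $\mathbf I$. We pass from $\mathbf X$ to $\mathbf X\mathbf T$, where $\mathbf T=\mathbf T_c(t)$.

If $t<1/2$, then $\mathbf{DTD}$ equals $(1-t)\mathbf I-t\mathbf P_c$ on $c$ and the identity elsewhere. By the geometric series, its inverse is nonnegative with a positive diagonal. So $\mathbf T^{-1}y$ inherits both properties.

If $t=1/2$, the image of $\mathbf T$ is given by $\sum_{i\in c}\sigma_ix_i=0$. It does not contain $y$, because $c$ meets the support of $y$. Hence $\mathrm{Ker}(\mathbf{XT})=\mathrm{Ker}(\mathbf T)$, which is spanned by $\mathbf D\mathbb 1_c$.

This proves the claim, and so $s^*\le2<n$.

*Case (c), paths.* A pairwise step with $t\le1/2$ preserves monotonicity along the path. A nonzero vector killed by a step is a multiple of $e_i-e_{i+1}$, which is not monotone when $n\ge3$. So a nonzero monotone vector in $V$ never reaches zero.

*Case (c), rings.* We use a sign-pattern invariant, as Hendrickx et al. [2015] do for the directed ring. Call $x\in V$ *simple* if its signs around the ring are

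$$+^a\;0^i\;-^b\;0^j,\qquad a,b\ge1,\quad 0\le i,j\le2.$$

The vector $(n-1,-1,\dots,-1)$ is simple. We show that a step with $t>0$ preserves simplicity. A nonzero vector in $V$ has both signs, so it suffices to check the order of the signs, the bounds on the zero blocks, and that the result is nonzero.

A pairwise step on equal signs does not change the pattern. A step on one zero and one nonzero entry shortens a zero block. A step on opposite signs is possible only if a zero block is empty, and then $a+b\ge n-2\ge3$. Some nonzero entry is therefore untouched. The two updated entries keep their weak order and create a zero block of length at most two.

The only other cycles go around the whole ring. Such a step shortens each nonempty zero block by one. At an empty zero block it creates one entry of arbitrary sign. The result is nonzero because a simple vector is not alternating. □

## B Proof of the spectral certificate

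Assume that $\mathcal G$ is not a single cycle. Let $\Gamma$ be the permutation group generated by the matrices $\mathbf P_c$. The first lemma is known in pebble motion; see [Nebel, 2023, Section 4]. We include a short proof.

**Lemma B.1.** *The group $\Gamma$ is 2-transitive. Consequently it acts irreducibly on the complexification $V_{\mathbb C}$.*

*Proof.* Call a set $U$ *good* if the subgroup fixing every node outside $U$ is transitive on $U$. Cycles are good. Images of good sets under $\Gamma$ are good, and so is the union of two intersecting good sets.

Let $W$ be strong and good with $|W|\ge2$, and let $v_1,\dots,v_p$ be an ear, completed by a cycle $c$. Put $W_i=W\cup\{v_1,\dots,v_i\}$. For $i<p$, the image of $W_i$ under rotation along $c$ lies in $W_{i+1}$, contains $v_{i+1}$, and meets $W_i$. By induction all $W_i$ are good.

There is a cycle that misses a node, since a chord of a spanning cycle creates one. Starting from it and adding ears, we obtain good sets of sizes $n-1$ and $n$. This gives 2-transitivity. □

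**Lemma B.2.** *For $1\le r\le n-1$, no proper nonzero subspace of $\wedge^rV$ is invariant under all $\wedge^r\mathbf X$ with $\mathbf X\in\mathcal T$.*

*Proof.* Complexify an invariant subspace. Let $\mathfrak g$ be the complex Lie algebra of operators on $V_{\mathbb C}$ whose derivation action on $\wedge^rV_{\mathbb C}$ preserves it. For $0<t<1/2$, it contains

$$\mathbf T_c'(t)\mathbf T_c(t)^{-1}=-\sum_{l\ne0}\frac{\alpha_l}{1-t\alpha_l}f_lf_l^*.$$

The coefficients are linearly independent functions of $t$. Hence $f_lf_l^*\in\mathfrak g$ for every cycle and every $l\ne0$.

For a subspace $F$, write $\mathfrak{gl}(F)=\mathrm{Span}\{uv^*:u,v\in F\}$. Choose a maximal $F\ne0$ with $\mathfrak{gl}(F)\subseteq\mathfrak g$. Suppose that some $f_l$ with $l\ne0$ equals $u+v$, with $u\in F$ and $v\in F^\perp$ both nonzero.

Commutation with the orthogonal projector onto $F$ preserves $\mathfrak g$. It has eigenvalues $1,-1,0$ on $uv^*$, $vu^*$, $uu^*+vv^*$, respectively. These three operators sum to $f_lf_l^*$, so each lies in $\mathfrak g$. Taking brackets with $\mathfrak{gl}(F)$ now gives $\mathfrak{gl}(F+\mathbb Cv)\subseteq\mathfrak g$, contradicting maximality.

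Thus each such $f_l$ lies in $F$ or $F^\perp$, and every $\mathbf P_c$ preserves $F$. Lemma B.1 gives $F=V_{\mathbb C}$. Finally, $\wedge^rV_{\mathbb C}$ is irreducible under $\mathfrak{gl}(V_{\mathbb C})$. □

*Proof of Theorem 5.2.* Let $s=s^*$. We may assume $2\le s\le n-1$. Put $r=n-s$, and choose $\mathbf M\in\mathcal T$ of minimal rank on $V$. This rank is $r$, so $\wedge^r\mathbf M=\omega\nu^\top$ with $\omega,\nu\ne0$.

For every $\mathbf X\in\mathcal T$, the product $\mathbf{MXM}$ also has rank $r$ on $V$. Therefore

$$\nu^\top(\wedge^r\mathbf X)\,\omega\ne0.$$

The set $\mathcal T$ is path-connected, because all stepsizes can be shrunk to zero. So this quantity has constant sign.

Let $K$ be the closed convex cone generated by the vectors $(\wedge^r\mathbf X)\omega$. It is invariant under $\overline{\mathcal T}$. The invariant subspace $K-K$ is nonzero, and the invariant subspace $K\cap(-K)$ lies in $\nu^\perp$. By Lemma B.2, $K$ has nonempty interior and contains no line.

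A linear map preserving such a cone has its spectral radius as an eigenvalue [Birkhoff, 1967]. For $\mathbf X\in\overline{\mathcal T}$, the eigenvalues of $\wedge^r\mathbf X$ on $\wedge^rV$ are the products of $r$ of $\mu_1,\dots,\mu_{n-1}$. Under (P2), the only product of largest modulus is $\mu_s\cdots\mu_{n-1}$, and it is negative. Under (P1), there are exactly two products of largest modulus. They are non-real, since $\mu_{s+1}\cdots\mu_{n-1}$ is real and nonzero. Both cases are impossible. □

## C Certificates from ears

In each proof we discard the nodes that are not used.

### C.1 Proof of Lemma 5.4(a)

Let $c$ complete the ear, and put $\mathbf E=\mathbf E_W$ and $\mathbf L=\mathbf E\mathbf A_c\mathbf E$. For $\tau>0$,

$$\mathbf Z(\tau):=\mathbf Ee^{-\tau\mathbf L}=\lim_{N\to\infty}\big(\mathbf E\,\mathbf T_c(\tau/N)\,\mathbf E\big)^N\in\overline{\mathcal T}. \tag{3}$$

A vector in $\mathrm{Im}(\mathbf E)$ has a common value $x_0$ on $W$ and values $x_1,\dots,x_p$ on the ear. In these coordinates,

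$$(\mathbf Lx)_0=(x_0-x_p)/h,\qquad(\mathbf Lx)_i=x_i-x_{i-1}\quad(1\le i\le p). \tag{4}$$

An eigenvector with eigenvalue $1-y$ satisfies $x_{i-1}=yx_i$. The characteristic equation is

$$\varphi(y):=y^p(hy-h+1)=1.$$

We record three facts about its $p+1$ roots.

- They are simple, because $\varphi\le0$ at its possible critical points $0$ and $p(h-1)/((p+1)h)$.
- The only nonnegative root is $1$. There is one negative root if $p$ is odd, and none if $p$ is even.
- Distinct roots with equal real parts are conjugate, because $|\varphi(y)|$ strictly increases with $|\mathrm{Im}\,y|$.

Also, $|\varphi|$ increases along the real axis to the right of $1$ and to the left of $0$. So in order of increasing real part, the roots are the negative root if present, then the non-real pairs, and finally $1$.

The eigenvalues of $\mathbf Z(\tau)$ are $h-1$ zeros and the numbers $e^{\tau(y-1)}$. Put $j=s-h$. Since $1\le j<p$ and $p-j$ is odd, roots number $j$ and $j+1$ form a conjugate pair. For small $\tau>0$ their exponentials are non-real, which gives (P1). □

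We will need two further consequences of (4). Every eigenvector in $\mathrm{Im}(\mathbf E)$ has $x_0\ne0$, since $y\ne0$. The vectors $\mathbb 1_W,\mathbf L\mathbb 1_W,\dots,\mathbf L^p\mathbb 1_W$ span $\mathrm{Im}(\mathbf E)$, so no left eigenvector of (4) vanishes on $\mathbb 1_W$.

### C.2 Proof of Lemma 5.4(b)

Write $h+p-s=2d$, so that $d\ge1$ and $2d+1\le p$. Let $c$ be the given cycle, of length $m>p$. Consider

$$\mathbf X(\tau)=\mathbf E_We^{-\tau\mathbf A_c}\in\overline{\mathcal T}.$$

An orthonormal eigenbasis of $\mathbf A_c$ consists of the vectors $f_l$ and the vectors $e_v$ with $v\in W\setminus c$. Write $\alpha(f)$ for the eigenvalue of a basis vector $f$. For a subset $K$ of this basis, let $g_K\ge0$ be the Gram determinant of $\{\mathbf E_Wf:f\in K\}$. Put $\rho=\mathrm{Re}\,\alpha_d>0$. Expanding in principal minors gives

$$\det\big(z\mathbf I-e^{\tau\rho}\mathbf X(\tau)\big)=\sum_K(-1)^{|K|}g_K\exp\Big(\tau\sum_{f\in K}(\rho-\alpha(f))\Big)z^{h+p-|K|}. \tag{5}$$

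All vectors $\mathbf E_We_v$ coincide, so $g_K=0$ if $K$ contains two vectors $e_v$. Among the other sets, the exponent has largest real part exactly when $K$ consists of

- one vector $e_v$, which exists by assumption;
- all $f_l$ with $|l|<d$;
- any subset of $\{f_d,f_{-d}\}$.

For these sets $g_K>0$. Indeed, $\mathbf E_We_v$ is nonzero and vanishes on the ear. The restrictions of $f_{-d},\dots,f_d$ to the $p\ge2d+1$ consecutive nodes of the ear are independent by the Vandermonde formula.

Conjugate sets have equal $g_K$. So after division by a positive factor, (5) becomes

$$z^{s-2}\big(C_0z^2-C_1\cos(\tau\,\mathrm{Im}\,\alpha_d)\,z+C_2\big)+o(1),$$

coefficientwise as $\tau\to\infty$, with $C_0,C_1,C_2>0$.

We have $\mathrm{Im}\,\alpha_d\ne0$ because $0<2d<m$. Let $\tau\to\infty$ through zeros of the cosine. Then $s-2$ roots tend to zero, two tend to $\pm\mathrm i\sqrt{C_2/C_0}$, and the rest tend to infinity. This gives (P1). □

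### C.3 Proof of Lemma 5.5

Let $H$ be the strong set, let $A,B$ be the ears, and put $j=s-h\ge2$.

If $j>a$, apply Lemma 5.4 to $W=H\cup A$ and the ear $B$. A cycle completing $B$ inside $H$ misses $A$, so both parities are covered. The case $j>b$ is symmetric. If $j\le\min(a,b)$ and one of $a-j$, $b-j$ is odd, apply Lemma 5.4(a) to $H$. It remains to treat

$$2\le j\le\min(a,b),\qquad a\equiv b\equiv j\pmod2.$$

**Setup.** Let $F$ be the space of vectors on $H\cup A\cup B$ that are constant on $H$, with coordinates $(x_0,x_A,x_B)$. Let $\mathbf L_A$ act by (4) on $(x_0,x_A)$ and by zero on $x_B$. Define $\mathbf L_B$ symmetrically.

Call a product of operators $e^{\tau\mathbf L_A}$ and $e^{\tau\mathbf L_B}$ with positive times a *word*. By (3), the inverse of a word is the restriction to $F$ of an element of $\overline{\mathcal T}$ whose other $h-1$ eigenvalues are zero.

It suffices to find a word $\mathbf Y$ such that $\wedge^j\mathbf Y$ has a simple, strictly dominant, negative eigenvalue. The $j$ largest eigenvalues of $\mathbf Y$ are then separated in modulus from the others and have negative product. Since $\det\mathbf Y>0$, the others also have negative product. Passing to the inverse gives (P2) at $s=h+j$.

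Let $\lambda_1,\dots,\lambda_j$ and $\beta_1,\dots,\beta_j$ be the first $j$ eigenvalues of $\mathbf L_A$ and $\mathbf L_B$, in order of decreasing real part. By Section C.1 and the parity assumption, each list is closed under conjugation and is strictly separated in real part from the remaining eigenvalues. Each list ends with a non-real pair. Therefore, as $\tau\to\infty$,

$$e^{-\tau\sum_l\lambda_l}\wedge^je^{\tau\mathbf L_A}\to\omega_A\nu_A^\top,\qquad e^{-\tau\sum_k\beta_k}\wedge^je^{\tau\mathbf L_B}\to\omega_B\nu_B^\top, \tag{6}$$

where the limits are real projectors of rank one.

**A change of sign.** We show that the real number $\Delta(\mathbf Y):=\nu_B^\top(\wedge^j\mathbf Y)\omega_A$ takes both signs on words.

Let $u_l$ be a right eigenvector of $\mathbf L_A$ for $\lambda_l$. It vanishes on $B$. Let $\ell_k$ be a left eigenvector of $\mathbf L_B$ for $\beta_k$. It depends only on $(x_0,x_B)$. By the end of Section C.1, we may normalize so that $(u_l)_0=1$ and $\ell_k(\mathbb 1_H)=1$. Then $\Delta(\mathbf Y)$ is a fixed nonzero multiple of $\det[\ell_k(\mathbf Yu_l)]$.

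For $\varepsilon>0$ and real numbers $\sigma_1>\dots>\sigma_j$, take

$$\mathbf Y=e^{\varepsilon\mathbf L_A}e^{(\sigma_{j-1}-\sigma_j)\mathbf L_B}e^{\varepsilon\mathbf L_A}\cdots e^{(\sigma_1-\sigma_2)\mathbf L_B}e^{\varepsilon\mathbf L_A},$$

which has $j$ factors of type $A$. Apply it to a vector $x$ that vanishes on $B$. Let $\phi_1(x)$ be the value on $H$ after the first $A$-factor. For $i\ge2$, let $\phi_i(x)$ be the change of this value during the $i$-th $A$-factor. An $A$-factor does not change $x_B$, and a $B$-factor multiplies $\ell_k$ by an exponential. Hence

$$\ell_k(\mathbf Yx)=\sum_{i=1}^je^{(\sigma_i-\sigma_j)\beta_k}\phi_i(x).$$

Put $\tau_i=i\varepsilon$ and $\psi_i(x)=(e^{\tau_i\mathbf L_A}x)_0$. Suppose $\psi_1(x)=\dots=\psi_{i-1}(x)=0$. Then each of the first $i-1$ factors of type $B$ receives a vector vanishing on $H\cup B$ and leaves it unchanged. So $\phi_i(x)=\psi_i(x)$.

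It follows that $\phi_i-\psi_i$ is a linear combination of $\psi_1,\dots,\psi_{i-1}$. Thus $\det[\phi_i(u_l)]=\det[e^{\tau_i\lambda_l}]$, and

$$\Delta(\mathbf Y)=C\,e^{-\sigma_j\sum_k\beta_k}\,\det[e^{\sigma_i\beta_k}]\,\det[e^{\tau_i\lambda_l}],\qquad C\ne0. \tag{7}$$

Fix $\varepsilon$ so small that the numbers $e^{\varepsilon\lambda_l}$ are distinct, and so are the numbers $e^{-\varepsilon\beta_k}$. Set $\sigma_i=-\tau_i$ for $i<j$. The last determinant in (7) is nonzero by the Vandermonde formula. By the same formula, expansion of the other determinant along row $j$ gives $\sum_kC_ke^{\sigma_j\beta_k}$ with every $C_k\ne0$.

As $\sigma_j\to-\infty$, this sum is dominated by the non-real pair $\beta_{j-1},\beta_j$. The exponential prefactor in (7) is positive and $\Delta$ is real. Hence $\Delta$ oscillates and takes both signs.

**Conclusion.** By symmetry, there is a word $\mathbf Y'$ with $\Delta':=\nu_A^\top(\wedge^j\mathbf Y')\omega_B\ne0$. Choose $\mathbf Y$ with $\Delta'\Delta(\mathbf Y)<0$. By (6), positive multiples of

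$$\wedge^j\big(e^{\tau\mathbf L_A}\mathbf Y'e^{\tau\mathbf L_B}\mathbf Y\big)$$

converge to a rank-one matrix with trace $\Delta'\Delta(\mathbf Y)<0$. For large $\tau$, this real matrix has a simple, strictly dominant, negative eigenvalue, as required. □

## D Strongly 2-connected graphs

**Proposition D.1.** *Let $\mathcal G$ be strongly 2-connected. If some $s$ with $3\le s\le n-1$ is not twisted, then $\mathcal G$ is an undirected ring.*

*Proof.* Lemma 5.3 with $U=\mathcal V$ shows that $s\le n-2$. By Lemma 5.5, if a strong set $H$ with $|H|\le s-2$ has disjoint ears $A,B$, then

$$|H|+|A|+|B|\le s. \tag{8}$$

Every such $H$ does have two disjoint ears. Indeed, ears are the paths in $\mathcal G-H$ from out-neighbours of $H$ to in-neighbours of $H$. No single node $z\notin H$ meets all of them, because $\mathcal G-z$ is strongly connected and has a node outside $H$. So Menger's theorem applies.

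Call a strong set of size exactly $s-2$ a *window*. To see that one exists, take a largest strong set $H$ of size at most $s-2$. Every ear of $H$ has at least $s-1-|H|$ nodes. If $|H|<s-2$, two disjoint ears violate (8).

**A window has two neighbours.** Here neighbours are nodes joined by an edge in either direction. Let $H$ be a window. By (8), two disjoint ears of $H$ are single nodes $z_1,z_2$. There is no third ear consisting of a single node, by Lemma 5.3.

Put $R=\mathcal V\setminus(H\cup\{z_1,z_2\})$, so $|R|=n-s\ge2$. An edge between $H$ and $r\in R$, in either direction, would extend inside $\mathcal G-z_1$ to an ear containing $r$. By (8) this ear would be $\{r\}$, which is impossible. So $z_1,z_2$ are the only neighbours of $H$ outside $H$. We call them its *ends*.

**A window can be shifted.** The set $R\cup\{z_1\}$ is strong, because $\mathcal G-z_2$ is strongly connected and $z_1$ separates $H$ from $R$ in it.

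Build $H\cup\{z_1\}$ from $\{z_1\}$ by adding ears. Let $D$ be the last ear, and let $H_1$ be the strong set to which it is added. Then $|H_1|=s-1-|D|\le s-2$. The set $\{z_1\}$ has an ear inside $R$, which is also an ear of $H_1$. By (8), applied together with $D$, this ear is a single node $r$.

Suppose $|D|\ge2$. Then $H_1\cup\{r\}$ has at most $s-2$ nodes. It has the ear $D$ and a further ear inside $R\setminus\{r\}$, which violates (8). Hence $D=\{x\}$, and $H_1$ is a window with ends $x$ and $r$.

It follows that $r$ is the only neighbour of $z_1$ in $R$, and $x$ is the only neighbour of $z_2$ in $H\cup\{z_1\}$. Exchanging $z_1$ and $z_2$, we conclude that every end of a window has exactly two neighbours, and both are ends of windows.

By connectivity, every node has exactly two neighbours. Strong 2-connectivity makes all in-degrees and out-degrees at least two, so every edge is present in both directions. □

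## E Undirected graphs

**Lemma E.1.** *Let an undirected graph on at most $n$ nodes be connected, and let it stay connected after deleting any one of three distinct nodes $v,w,w'$. Then every zero-sum vector $x$ can be brought to a vector with $x_v=0$ in $\mathcal O(n^3\log n)$ pairwise steps.*

*Proof.* Let $U$ be the node set. We may assume $\|x\|_\infty=1$. Steps never increase this norm.

For a connected set $Q$, repeatedly take a half-step on an edge of $Q$ with the largest difference. Let $\Phi$ be the sum of squared deviations from the mean on $Q$, and let $\delta$ be the range of the values on $Q$. Then $\Phi\le n\delta^2/4$, and some edge has difference at least $\delta/n$. Each step therefore lowers $\Phi$ by at least $2\Phi/n^3$. Initially $\Phi\le n$. After $\mathcal O(n^3\log n)$ steps, all values on $Q$ are within $1/(32n^4)$ of their mean. We call this *mixing $Q$*.

Take a path from $v$ to a node with value $\pm1$. Either this path, or the path without its last node, has sum at least $1/2$ in absolute value. Call this set $Q$. By symmetry, suppose its sum is positive. Mix $Q$, $U\setminus\{v\}$, $U\setminus\{w\}$ and $U\setminus\{w'\}$, in this order. Since the total sum is zero, we obtain successively

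$$x_v\ge\frac1{4n},\qquad x_w\le-\frac1{8n^2},\qquad x_{w'}\ge\frac1{16n^3},\qquad x_v\le-\frac1{32n^4}.$$

Some half-step thus takes $x_v$ from a positive value to a nonpositive one. Choose the stepsize of that step in $(0,1/2]$ so that $x_v=0$, and stop. □

*Proof of Theorem 4.1.* The excluded graphs do not terminate by Theorem 3.1, where stars fall under case (b). The triangle and the square are handled in Section 6. Every remaining graph has a node of degree at least three and is not a star.

First consider the *fork*, the tree on five nodes obtained by subdividing one edge of a star with three leaves. It has two disjoint edges, so $s^*\ge3$. Lemma 5.3, applied to its four-node star and to the whole fork, shows that $3$ and $4$ are twisted. By Theorem 5.2, the fork has a terminating schedule. All its cycles have length two, so this fixed schedule is pairwise.

Let $n\ge5$. Choose a spanning tree with a node of degree at least three. If this tree is a star, use an edge of the graph between two leaves to reattach one of them. The resulting tree contains a fork. Given $x\in V$, use Lemma E.1 to set a leaf outside the fork to zero, and delete that leaf. Every intermediate tree has at least three leaves, so we can continue until only the fork remains. Its fixed schedule then sends $x$ to zero.

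If $n=4$, the graph contains a triangle with a pendant node. Lemma E.1 sets the pendant node to zero, and the triangle schedule finishes.

Thus any given $x\in V$ can be sent to zero in $\mathcal O(n^4\log n)$ steps. If the product constructed so far is nonzero on $V$, choose a nonzero vector in the image of $V$ and append a schedule that kills it. The rank drops by at least one. After at most $n-1$ repetitions we obtain (1), using $\mathcal O(n^5\log n)$ steps. □
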